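\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\def\cost{\texttt{cost}}
\def\price{\texttt{price}}

\title{Online Tree Aggregation with Deadlines:\\
Lower Bounds Beyond $4$ and $e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In online multi-level aggregation with deadlines, requests arrive at the vertices of a rooted weighted tree and are served by buying rooted subtrees.
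On paths the optimal competitive ratio is $4$ for deterministic algorithms and $e$ for randomized algorithms against an oblivious adversary.
These have also been the best lower bounds known for arbitrary trees.
We prove that trees are strictly harder than paths in both settings.
For an absolute constant $\eps>0$, there is a tree with two leaves on which no deterministic algorithm has ratio below $4+\eps$, and one on which no randomized algorithm has ratio below $e+\eps$.
Consequently, a tree shape retains the path guarantees under all subdivisions and edge lengths if and only if it branches nowhere except at the root.
The constant $\eps$ is extremely small, so the result is a qualitative separation.
It lies beyond the reach of the single-phase constructions behind earlier lower bounds.
\end{abstract}

\section{Introduction}
\label{sec:intro}
When deliveries or messages travel through a hierarchy, requests that are served together share the cost of their common route.
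The \emph{multi-level aggregation problem with deadlines} (MLAP-D) models this situation~\cite{bienkowski2020mlap}.
Requests appear over time at the vertices of a rooted weighted tree, and each must be served by its deadline.
A service buys a rooted subtree, pays its weight, and clears the pending requests in it.

Paths are well understood.
Bienkowski et al.~\cite{bienkowski2021new} showed that the optimal deterministic ratio is $4$, and Lu~\cite{lu2026deadlines} showed that the optimal randomized ratio is $e$.
A lower bound of $e$ also holds with waiting costs~\cite{lu2026delays}.
For trees of depth $D$, ratios of $O(D)$ are known for deadlines~\cite{buchbinder2017depth,mcmahan2021} and for waiting costs~\cite{ahmadian2026}.
Other upper bounds are logarithmic in the number of vertices~\cite{azar2020beyond} or linear in the caterpillar dimension~\cite{turoczy2025}.
On the lower-bound side, nothing better than the two path values has been known; see the recent account in~\cite{bienkowski2026line}.
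In particular, it was possible that $4$ and $e$ were the right answers on every tree.
Lu~\cite{lu2026deadlines} asks to which broader classes of trees the tight randomized guarantee extends.

There is a known obstacle to better lower bounds.
Earlier constructions repeat a \emph{single phase}: they release a batch of requests, let some of the deadlines pass, and start over.
Bienkowski et al.~\cite{bienkowski2021new} proved that the single-phase problem has a $4$-competitive algorithm on every tree, so no such construction can exceed $4$.
The same obstacle stands at $e$ for randomized algorithms (Remark~\ref{rem:single}).

\begin{table}[t]
\centering
\caption{Optimal competitive ratios for MLAP-D over classes of trees.}
\label{tab:results}
\small
\begin{tabular}{@{}llll@{}}
\toprule
Class & Deterministic & Randomized & Source\\
\midrule
Paths & $4$ & $e$ & \cite{bienkowski2021new,lu2026deadlines}\\
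All trees, previously & at least $4$ & at least $e$ & \cite{bienkowski2021new,lu2026deadlines}\\
Trees with two leaves & greater than $4$ & greater than $e$ & Theorems~\ref{thm:det} and~\ref{thm:rand}\\
\bottomrule
\end{tabular}
\end{table}

In this paper we pass both barriers on trees with a single branching vertex.
This determines exactly which tree shapes inherit the path guarantees.
Table~\ref{tab:results} lists the bounds.
They hold although the algorithm learns each deadline on release and is allowed an additive constant depending on the tree.
The margins above $4$ and $e$ are astronomically small, and we have not tried to optimize them.
We do not settle whether MLAP-D has a constant competitive ratio on all trees.

Our trees consist of a main path and a side arm, and each carries a hard instance of the line problem.
The offline solution serves the side arm during a service that it makes on the main path anyway, so it never pays extra to reach the branching vertex.
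To match the path ratio, the online algorithm must do the same with each of its side services.
But the line problem is rigid: a nearly optimal algorithm has to space its services almost geometrically.
By releasing the requests of the main path again while those of the side arm stay in place, we make the two geometric schedules incompatible.

The line instances are those of online bidding~\cite{chrobak2008}, and the extremal role of geometric strategies is classical in search theory~\cite{alpern2003}.
Lemmas~\ref{lem:randbid} and~\ref{lem:detbid} are stability versions of the standard bidding bounds.
We concatenate phases as in~\cite{bienkowski2021new,lu2026deadlines}.
The new ingredients are the partial release and the analysis of the conflict that it creates.

Section~\ref{sec:prelim} gives the model and the form of our instances.
Sections~\ref{sec:rand} and~\ref{sec:det} prove the randomized and deterministic lower bounds.
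Section~\ref{sec:shapes} classifies tree shapes, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}
\label{sec:prelim}
\subsection{Tree Aggregation with Deadlines}
A finite rooted tree with positive edge lengths is known in advance.
A request consists of a release time, a vertex and a deadline, all revealed at the release time.
A service is a subtree containing the root, bought at some time for its total length.
A solution is feasible if the vertex of every request lies in a service made between its release time and its deadline, inclusive.

A \emph{fork} consists of a \emph{main path} starting at the root and a \emph{side arm} attached to it at distance $\tau>0$ from the root.
Requests will appear at finitely many \emph{main points} and \emph{side points}.
We name a main point by its distance from the root, and a side point by its distance from the branching vertex.
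Each of the two paths ends at its last point.
A service is then a pair $(x,y)$ of a \emph{main extent} and a \emph{side extent}.
It costs $x+y$ and satisfies
\begin{equation}\label{eq:trunk}
y>0\quad\Longrightarrow\quad x\ge\tau .
\end{equation}
Our proofs allow the extents to be arbitrary real numbers up to the lengths of the paths.

\subsection{Performance Guarantees}
An algorithm $\mathcal A$ is \emph{$\rho$-competitive} on a tree if $\E[\cost(\mathcal A)]\le\rho\cdot\cost(\OPT)+c_0$ for every instance, where $c_0$ may depend on the tree.
For randomized algorithms the instance is fixed independently of the random choices.

\begin{theorem}[\cite{bienkowski2021new,lu2026deadlines}]\label{thm:line}
On every path rooted at an endpoint, MLAP-D has a $4$-competitive deterministic algorithm and an $e$-competitive randomized algorithm.
No smaller constant is valid for all such paths.
\end{theorem}

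\subsection{Episodes}
\label{subsec:episodes}
Our instances are concatenations of \emph{episodes} on a fork.
Each side point is given a \emph{slot}, which is a main point of value at least $\tau$.
Slots are nondecreasing along the side arm.
They define an order of all points: the main points appear in increasing order, and each is followed by the side points having that slot, also in increasing order.

An episode begins with the release of one request at every point.
The deadlines are distinct, lie in the future, and follow this order.
We call them the \emph{current} deadlines.
A \emph{step} lasts until the next current deadline and belongs to the corresponding point.
After a step, and before any further deadline, the adversary may continue, end the episode, or \emph{restart}.

In a restart the adversary releases a new request at every main point, and none on the side arm.
It may also increase the slots of the side points that have not had their steps.
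The deadlines of the new requests become current.
They are chosen to realize the new order, and so that no unexpired current deadline moves later.
This is possible for the following reason.
The remaining side deadlines divide the future into intervals.
As no slot decreases, a main point with an unexpired deadline stays in its interval or moves to an earlier one.
It therefore suffices to put the new deadlines very close to the beginnings of their intervals.

The restarts divide an episode into \emph{attempts}.
The \emph{main level} $\ell$ is the last main point that has had a step in the present attempt.
The \emph{side level} $a$ is the last side point that has had a step in the episode, or $0$ if there is none.
We replace all online services within one step by their coordinatewise maximum, which does not increase the cost and preserves~\eqref{eq:trunk}.
After every step, feasibility requires that
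\begin{itemize}
\item the largest main extent in the present attempt is at least $\ell$;
\item the largest side extent in the episode is at least $a$.
\end{itemize}
The $\cost$ of an episode is the online cost of its steps.
Its $\price$ is the sum of the final main levels of its attempts, plus the final side level.

\begin{lemma}\label{lem:episodes}
Fix a fork and $\rho\ge1$.
\begin{enumerate}
\item If an adaptive adversary can always play a finite nonempty episode with $\cost\ge\rho\cdot\price$, then no deterministic algorithm has ratio below $\rho$.
\item Suppose that a random, almost surely finite episode, drawn independently of the algorithm, has $0<\E[\price]<\infty$.
If $\E[\cost]\ge\rho\,\E[\price]$ for every deterministic algorithm after every history, then no randomized algorithm has ratio below $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
At the beginning of each attempt, let the offline solution serve the main path up to the final level of that attempt.
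In the first attempt containing a side step, let this service also include the side arm up to the final side level.
This attempt has level at least $\tau$, so the total cost is the price.

These services cover every request of the episode whose deadline precedes its end.
This is clear for side requests.
Consider a main request at $x$ with deadline $d$.
From its release until the next step of $x$, the current deadline of $x$ is at most $d$.
Hence that step occurs by time $d$, in an attempt that began no earlier than the release and has final level at least $x$.

Now play $M$ episodes, independent ones in the second case.
Place all deadlines of each episode before all unexpired deadlines of the earlier episodes.
One service of the whole fork after the last episode covers the remaining requests.
Thus $\cost(\OPT)$ is at most the sum of the prices plus the length of the fork.
The sum of the prices, or its expectation, tends to infinity with $M$.
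This proves the first claim.
Averaging over the random choices of the algorithm, as in Yao's principle~\cite{yao1977}, proves the second.
\end{proof}

\begin{remark}\label{rem:single}
Restarts are necessary.
Suppose that all requests are released together, on any tree, and let $w_j$ be the length of the rooted subtree spanning the $j$ most urgent ones.
When request $j$ is due and unserved, round $w_j$ up to the randomly shifted grid of~\cite{lu2026deadlines}, and serve the longest prefix within that budget.
Each grid value is used at most once, so the expected cost up to the $j$th deadline is at most $ew_j$.
\end{remark}

\section{A Randomized Lower Bound for Forks}
\label{sec:rand}
We first give a hard distribution for one line that penalizes irregular spacing of the services.
We then place one copy on each path of a fork.

\begin{theorem}\label{thm:rand}
There are $\eps>0$ and a fork on which every randomized algorithm for MLAP-D has competitive ratio at least $e+\eps$ against an oblivious adversary.
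\end{theorem}

\subsection{Rigidity of the Ratio $e$}
Let $\alpha\in(0,1/10]$, let $L$ be a positive integer, and let $h>0$ be such that $1/(2h)$ is an integer.
Define
\[
G_L=\{-L,-L+h,\dots,L\},\qquad \varphi(u)=e^{-\alpha|u|},\qquad x_\alpha(u)=e^u\varphi(u).
\]
Let $J\in G_L$ satisfy $\Prb[J\ge u]=e^{-(u+L)}$ for $u\in G_L$, and put
\begin{equation}\label{eq:Q}
Q(\alpha,L)=e^L\,\E[x_\alpha(J)]
=(1-e^{-h})\sum_{u\in G_L,\,u<L}\varphi(u)+\varphi(L)
\le\frac2\alpha+h+e^{-\alpha L}.
\end{equation}
With $\alpha=0$ this would be the distribution of~\cite{lu2026deadlines}.
The factor $\varphi$ makes the losses at the two ends of the range negligible.

A \emph{bid sequence} is a function $b\colon G_L\to[0,\infty)$ with $\max_{u'\le u}b(u')\ge x_\alpha(u)$ for all $u\in G_L$.
Its \emph{record times} $-L=u_1<\dots<u_n$ are the times at which $b$ exceeds all its earlier values.
Set $u_{n+1}=L+h$.
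The sequence is \emph{regular} if every gap $[u_k,u_{k+1}]$ that meets $[-2,2]$ has length in $[0.95,1.05]$.
Throughout this section, $c=5\cdot10^{-5}$.

\begin{lemma}\label{lem:randbid}
For every $\alpha\in(0,1/10]$ there are an integer $L(\alpha)\ge4$ and $h(\alpha)>0$ such that, if $L\ge L(\alpha)$ and $h\le h(\alpha)$, every bid sequence satisfies
\[
\sum_{k=1}^n e^{-u_k}b(u_k)\ \ge\ e\,Q(\alpha,L)-20\alpha+c\cdot\mathbf 1[b\text{ is not regular}].
\]
\end{lemma}

\begin{proof}
Write $s_k=u_{k+1}-u_k$.
We have $b(u_k)\ge x_\alpha(u_{k+1}-h)\ge e^{-2h}x_\alpha(u_{k+1})$, and hence
\begin{equation}\label{eq:term}
e^{-u_k}b(u_k)\ge e^{-2h}\varphi(u_{k+1})e^{s_k}.
\end{equation}
Since $\ln\varphi$ is concave, there is $\kappa\in\{-\alpha,\alpha\}$ with $\varphi(u_{k+1}+z)\le\varphi(u_{k+1})e^{\kappa z}$ for all $z$.
Therefore
\[
\int_{u_k+1/2}^{u_{k+1}+1/2}\varphi\ \le\ \varphi(u_{k+1})\,g(s_k),
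\qquad\text{where}\quad g(s)=\int_{1/2-s}^{1/2}e^{\kappa z}\,dz .
\]

Let $\psi(s)=\min\{(s-1)^2,1\}/20$.
We claim that
\begin{equation}\label{eq:g}
e^{1-3\alpha^2}g(s)\le e^{s-\psi(s)}\qquad\text{for all }s>0 .
\end{equation}
The bound $\sinh(z)/z\le e^{z^2/6}$ gives $g(s)\le s\exp(\alpha|s-1|/2+\alpha^2s^2/24)$.
For $s\le5$, the claim now follows from
\[
s-1-\ln s\ge\frac{(s-1)^2}{10}
\qquad\text{and}\qquad
\frac{\alpha|s-1|}2\le\frac{(s-1)^2}{20}+\frac{5\alpha^2}4 .
\]
For $s>5$, it follows from $g(s)\le se^{\alpha s}$ and $0.9s-1-\ln s>1$.

Summing~\eqref{eq:term} and applying~\eqref{eq:g}, we obtain
\[
\sum_k e^{-u_k}b(u_k)\ \ge\ e^{1-3\alpha^2-2h}\int_{-L+1/2}^{L}\varphi
\ +\ e^{-2h}\sum_k\varphi(u_{k+1})e^{s_k}\bigl(1-e^{-\psi(s_k)}\bigr).
\]
As $L\to\infty$ and $h\to0$, the first term tends to $(2e/\alpha)e^{-3\alpha^2}\ge2e/\alpha-17\alpha$.
By~\eqref{eq:Q}, it is eventually at least $eQ(\alpha,L)-20\alpha$.
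If a gap meets $[-2,2]$, then $|u_{k+1}|\le2+s_k$, and so $\varphi(u_{k+1})e^{s_k}\ge e^{-2\alpha}$.
If this gap also has $|s_k-1|>0.05$, it contributes at least $e^{-2h-2\alpha}(1-e^{-1/8000})$ to the second term.
For small $h$ this exceeds $c$.
\end{proof}

\subsection{The Random Episode}
Choose the parameters in the following order:
\[
\beta=\frac c{200},\qquad L'=L(\beta),\qquad \tau=e^{-2L'},\qquad \alpha=\frac{\tau c}{400},\qquad L=\max\{L(\alpha),L'+1\}.
\]
Take $h\le\min\{h(\alpha),h(\beta)\}$ with $1/(2h)$ an integer.
The main points are $x_\alpha(u)$ for $u\in G_L$, and the side points are $\tau x_\beta(v)$ for $v\in G_{L'}$.
The side point with index $v$ has slot $x_\alpha(v)$ if $v\le0$, and slot $x_\alpha(v+1/2)$ if $v>0$.
All slots are at least $x_\alpha(-L')\ge\tau$.

The episode is given in Algorithm~\ref{alg:rand}.
While the main index moves from $0$ to $1/2$, the side arm makes no progress and the episode cannot end.
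This puts the two paths half a period out of step.

\begin{algorithm}[ht]
\caption{The random episode}
\label{alg:rand}
\begin{algorithmic}[1]
\State Draw $J$. Play through the step of $x_\alpha(J)$ and the side step in that slot, if any.
\If{$0\le J<1/2$}
  \Repeat
    \State Restart without changing the slots, and draw $J$ again independently.
    \State Play through the step of $x_\alpha(J)$ and the remaining side step in that slot, if any.
  \Until{$J\ge1/2$}
\EndIf
\State End the episode.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Fix a deterministic algorithm and a history.
We bound the contributions of the two paths to
\[
\Gamma=e^L\bigl(\E[\cost]-e\,\E[\price]\bigr).
\]

\emph{The main path.}
Condition on everything before an attempt, and consider its execution with $J=L$.
Let $b(u)$ be the largest main extent in the step of $x_\alpha(u)$ and the side step in that slot, if there is one.
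Then $b$ is a bid sequence, and the algorithm pays $b(u)$ whenever $J\ge u$.
Thus the attempt conditionally contributes at least $\sum_ue^{-u}b(u)-eQ(\alpha,L)$ to $\Gamma$.
By Lemma~\ref{lem:randbid}, this is at least $-20\alpha$.
The expected number of attempts is
\[
1+\frac{\Prb[0\le J<1/2]}{\Prb[J\ge1/2]}=e^{1/2}.
\]
So $\E[\price]$ is finite, and the main path contributes at least $-40\alpha$.
This bound improves by $c$ if the bid sequence of the first attempt is not regular.
It improves by $e^{-2}\tau$ if that sequence has a bid of at least $\tau$ at a time $u\le2$ that is not a record time.

\emph{The side arm.}
Let $Z$ be the first value of $J$ if that value is negative, and otherwise the last value of $J$ minus $1/2$.
Then $\Prb[Z\ge v]=e^{-(v+L)}$ for all $v\in G_L$ with $v\le L'$.
The side point with index $v$ has its step exactly when $Z\ge v$.
Hence the expected final side level is $e^{-L}\tau Q(\beta,L')$.

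Let $\omega$ be the list of those values of $J$ that are followed by a restart.
Given $Z\ge0$, the list $\omega$ is independent of $Z$, and it is empty with probability $e^{-1/2}$.
Since $\omega$ plays no role when $Z<0$, we may generate the episode by drawing $\omega$ from this conditional law, independently of $Z$.

Fix $\omega$ and consider the execution with the largest value of $Z$.
Define the \emph{side time} of a step as the least value of $Z$ for which it occurs, raised to $-L'$ if it is smaller.
For $v\in G_{L'}$, let $\tau b_\omega(v)$ be the largest side extent among the steps of side time $v$.
Then $b_\omega$ is a bid sequence for the parameters $\beta$ and $L'$, and the algorithm pays $\tau b_\omega(v)$ whenever $Z\ge v$.
By Lemma~\ref{lem:randbid}, the side arm contributes at least $-20\beta\tau$ to $\Gamma$.
This bound improves by $e^{-1/2}c\tau$ if $b_\varnothing$ is not regular.

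\emph{The conflict.}
The sequence $b_\varnothing$ and the bid sequence $b$ of the first attempt come from the same execution, the one whose first draw is $J=L$.
Suppose that both are regular.
Let $v$ be the last negative record time of $b_\varnothing$, and let $v'$ be its first positive record time.
They lie in $[-1.05,1.05]$ and are separated by one or two gaps.
So $v'-v$ is within $0.1$ of $1$ or of $2$.

By~\eqref{eq:trunk}, the bids of $b$ at $u=v$ and at $u'=v'+1/2$ are at least $\tau$.
If both were record times of $b$, then $u'-u\le2.6$ would be a sum of at most two gaps of $b$, and thus within $0.1$ of an integer.
But $u'-u$ is within $0.1$ of $3/2$ or of $5/2$.
Hence one of $u,u'$ is not a record time.

At least one of the three improvements therefore applies, and each is at least $c\tau/2$.
We conclude that
\[
\Gamma\ \ge\ \frac{c\tau}2-40\alpha-20\beta\tau\ =\ \frac{3c\tau}{10}.
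\]
This positive bound and $\E[\price]$ do not depend on the algorithm or the history.
Lemma~\ref{lem:episodes} completes the proof.
\end{proof}

\section{A Deterministic Lower Bound for Forks}
\label{sec:det}
The deterministic case has an additional difficulty.
An algorithm can shorten a service on one path to finance a longer service on the other, so the two paths are not rigid separately.
We give each path a potential and follow their sum.

\begin{theorem}\label{thm:det}
There are $\eps>0$ and a fork on which every deterministic algorithm for MLAP-D has competitive ratio at least $4+\eps$.
\end{theorem}

\subsection{Rigidity of the Ratio $4$}
A \emph{$\delta$-run} is a finite sequence of triples $(\ell_t,B_t,C_t)$, called the level, the record and the cost.
Each coordinate is nondecreasing, and
\[
0<\ell_t\le B_t\le C_t,\qquad \ell_{t+1}\le(1+\delta)\ell_t,\qquad
C_{t+1}\ge C_t+B_{t+1}\ \text{ whenever }B_{t+1}>B_t .
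\]
Exact doubling from arbitrarily small scales has $2B_t-C_t=0$.
The next lemma bounds this quantity from above using the past, and from below using the future.

\begin{lemma}\label{lem:detbid}
For every $\eta\in(0,1)$ there are $\delta=\delta(\eta)\in(0,\eta^2/8]$ and $K=K(\eta)\ge25$ such that the following hold for every $\delta$-run and every index $t$.
\begin{enumerate}
\item[(a)] If $K\ell_1\le B_t$, and $C_s\le(4+\delta)\ell_s$ for all $s\le t$, then $2B_t-C_t\le\eta B_t$.
\item[(b)] Let $R$ be any real number. If the level eventually reaches $KB_t$, and $C_s\le(4+\delta)\ell_s+R$ for all $s\ge t$, then $2B_t-C_t\ge-R-\eta B_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\delta>0$ so that $\rho=(4+\delta)(1+\delta)\le4+\eta^2/8$, and let $K=5^{2+24/\eta^2}$.
Put $R=0$ in part (a), and let $r_s=(C_s-R)/B_s$.
In part (a) we have $r_s\ge1$.
In part (b) we assume for a contradiction that $r_t>2+\eta$.

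The ratio $r_s$ does not decrease while the record is unchanged.
Suppose that $r_s\ge1$ and $B_{s+1}>B_s$, within the range covered by the hypothesis.
Then
\[
C_s-R+B_{s+1}\le(4+\delta)\ell_{s+1}\le\rho B_s .
\]
Hence $B_{s+1}\le5B_s$, $r_s<\rho$, and $r_{s+1}\ge f(r_s)$, where $f(r)=\rho/(\rho-r)$.
The function $f$ is increasing, and for $1\le r<\rho$ with $|r-2|\ge\eta$,
\[
f(r)-r=\frac{(r-2)^2-(\rho-4)(r-1)}{\rho-r}\ge\frac{\eta^2}8 .
\]

In part (a), $B_1\le5\ell_1$, so the record increases more than $24/\eta^2$ times up to index $t$.
Each increase adds at least $\eta^2/8$ to the ratio until it reaches $2-\eta$.
It then stays at least $2-\eta$, because $f(2-\eta)\ge2-\eta$.
Thus $r_t\ge2-\eta$.

In part (b), the record increases more than $24/\eta^2$ times after index $t$, and each increase adds at least $\eta^2/8$ to the ratio.
The ratio then exceeds $5$, contrary to $C_s-R\le(4+\delta)B_s$.
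\end{proof}

\subsection{The Adaptive Episode}
Let $\eta>0$ be a sufficiently small absolute constant.
All constants hidden in $O(\eta)$ are absolute, and in particular do not depend on the parameters chosen next.

Put $\delta=\delta(\eta)$ and $K=K(\eta)$.
The side points are $y_j=(1+\delta)^{j-1}/(5K)$ for $j=1,\dots,m$, where $m$ is the first index with $y_m\ge40K$.
Define
\[
\theta=\frac{\delta y_1}{2m},\qquad \tau=10y_m,\qquad \mu_1=1000\tau,
\]
and, for $k=1,\dots,2m+1$,
\[
\eta_k=\frac{\theta}{100\mu_k},\qquad \mu_{k+1}=20K(\eta_k)\mu_k .
\]
Write $\Lambda=\mu_{m+1}$.
Choose $\eps>0$ with $2\eps\le\delta$, $\eps\Lambda\le\eta$, and $2\eps\le\delta(\eta_k)$ for every $k$.
The main points range from $x_1=1/\max_kK(\eta_k)$ to $\mu_{2m+2}$.
They include $3\Lambda$ and every $\mu_k$, and consecutive ones have ratio at most $1+\eps$.

After a step, let $B$ and $C$ be the largest and the total main extent in the present attempt.
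Let $b$ be the largest side extent in the episode.
Let $S$ be the total side extent in the episode, plus certain transfers from finished attempts that are specified below.
Define
\[
N=C-(4+\eps)\ell,\qquad U=2B-C,\qquad V=2b-S .
\]
The triples $(\ell,B,C)$ of one attempt form a $\delta(\eta_k)$-run for every $k$.

The adversary plays two kinds of attempts.
Both are \emph{aborted} as soon as $N\ge\eps\ell$ holds before their first side step.
In that case $N$ is added to $S$.
From the first side step on, the rules are as follows.
\begin{itemize}
\item An \emph{ordinary attempt} finishes as soon as $N\ge-\theta$. Then $\max\{N,0\}$ is added to $S$.
\item A \emph{test attempt} with parameter $b_0$ finishes as soon as $N\ge V+10\eta b_0$. Then $N$ is added to $S$.
\end{itemize}
Algorithm~\ref{alg:det} gives the full strategy.
Its slots never decrease, as Section~\ref{subsec:episodes} requires.

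\begin{algorithm}[ht]
\caption{The adaptive episode, ended as soon as $\cost\ge(4+\eps)\,\price$ after a step}
\label{alg:det}
\begin{algorithmic}[1]
\State Give $y_j$ the slot $\mu_j$. Play ordinary attempts until $b\ge1$ after one of them.
\State $b_0\gets b$
\If{$V\ge-\eta b_0$}
  \State Give slot $\Lambda$ to the remaining side points up to the first one above $b_0$ (the \emph{first block}).
  \State Give slot $3\Lambda$ to the next points up to the first one of value at least $3b_0$ (the \emph{second block}).
  \State Give every later $y_j$ the slot $\mu_{m+1+j}$.
  \State Play test attempts until one finishes without being aborted.
\EndIf
\State Give every remaining $y_j$ the slot $\mu_{m+1+j}$. Play ordinary attempts until $a=y_m$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
For the rest of this section, suppose for a contradiction that the condition $\cost\ge(4+\eps)\,\price$ is never met.
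At most $m$ ordinary attempts finish with negative $N$, each with $N\ge-\theta$, and none does so while $a=0$.
Since $m\theta\le\delta y_1/2$ and $\eps\le\delta/2$, we obtain
\begin{equation}\label{eq:budget}
N+S\le(4+\delta)a\ \text{ after every step},\qquad
S\le(4+\delta)a\ \text{ after every attempt}.
\end{equation}
An abort increases $S$ by at least $\eps x_1$, and $S$ decreases at most once.
So there are finitely many aborts.

\begin{lemma}\label{lem:ordinary}
An ordinary attempt whose first side step has slot $\mu_k$ finishes no later than the step of $\mu_{k+1}$.
In particular, it contains exactly one side step.
\end{lemma}

\begin{proof}
Suppose not.
Then $C\le(4+2\eps)\ell$ before the side step, and $C\le(4+\eps)\ell-\theta$ from the side step through the step of $\mu_{k+1}$.
At the side step, $\mu_k\le B\le5\mu_k$.
Apply Lemma~\ref{lem:detbid} there with parameter $\eta_k$, using $R=-\theta$ in part (b).
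It gives $\theta-\eta_kB\le U\le\eta_kB$.
Hence $\theta\le10\eta_k\mu_k=\theta/10$, a contradiction.
\end{proof}

By Lemma~\ref{lem:ordinary}, the triples $(a,b,S)$ recorded after the attempts in line~1 form a $\delta$-run, starting when $a=y_1$.

\begin{lemma}\label{lem:state}
We have $1\le b_0\le5$.
At the beginning of every test attempt,
\[
b=b_0,\qquad a=b_0/2+O(\eta),\qquad S=2b_0+O(\eta).
\]
\end{lemma}

\begin{proof}
The first triple of the run has $b\le5y_1<1$.
Let $(a,b_0,S)$ be its last triple, and let $b^-<1$ and $S^-$ be the preceding record and cost.
Then $a\le(1+\delta)b^-$, so~\eqref{eq:budget} gives $b_0\le S\le5b^-$.
In particular $b_0\le5$ and $b^-\ge1/5=Ky_1$.

Lemma~\ref{lem:detbid}(a) now gives $S^-\ge(2-\eta)b^-$ and $S\ge(2-\eta)b_0$.
If test attempts are played, then also $S\le(2+\eta)b_0$.
Together with $S\ge S^-+b_0$, this yields $b^-\le b_0/2+O(\eta)$.
The same upper bound holds for $a$, and the lower bound follows from $a\ge S/(4+\delta)$.

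An aborted attempt does not change $a$.
By~\eqref{eq:budget}, all aborted test attempts together increase $S$ by $O(\eta)$.
None of them sets a side record, since that would increase $S$ by more than $b_0$.
\end{proof}

The next lemma contains the conflict between the two paths.

\begin{lemma}\label{lem:test}
A test attempt that is not aborted finishes no later than the step of $\mu_{m+2}$.
\end{lemma}

\begin{proof}
Suppose not.
From the first side step through the step of $\mu_{m+2}$, we then have
\begin{equation}\label{eq:notest}
N\le V+O(\eta).
\end{equation}
Throughout this part of the attempt, $a\le16$.
Let $\Phi=U+V$.
Call a step a \emph{main record} if it increases $B$, and a \emph{side record} if it increases $b$.
Let $t_0$ be the last main record before the first block, and let $t_1$ be the last step of the second block.
We show that $\Phi$ stays near zero between $t_0$ and $t_1$, and that this leaves the algorithm no feasible choice.

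\emph{One step.}
Let primes denote values after a step with service $(x,y)$.
If the step is not a main record, then $U'=U-x$ and $V'\le V+y$.
By~\eqref{eq:trunk},
\begin{equation}\label{eq:norecord}
\Phi'\le\Phi,\qquad\text{and}\qquad \Phi'\le\Phi-9y_m\ \text{ if }y>0 .
\end{equation}
If the step is a main record, then $U'=x-C$ and $N'=C+x-(4+\eps)\ell'$.
Thus
\begin{equation}\label{eq:U}
U'=2U+N'-4(B-\ell')+\eps\ell' .
\end{equation}
Up to $t_1$ we have $\eps\ell'\le3\eta$ and $B-\ell'\ge-3\eta$.

Consider a main record after $t_0$ and no later than $t_1$.
If it is also a side record, then $V'=y-S$, and~\eqref{eq:budget} gives $N'\le(4+\delta)a'-S-y$.
Hence $N'+V'\le2V-4(b-a')+O(\eta)$.
If it is not a side record, then $V'\le V$, so $N'+V'\le2V-(V-N')$.
In both cases,
\begin{equation}\label{eq:record}
\Phi'\le2\Phi-4(B-\ell')-\Delta+O(\eta),\qquad
\Delta=\begin{cases}4(b-a')&\text{at a side record},\\ V-N'&\text{otherwise}.\end{cases}
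\end{equation}
Moreover $\Delta\ge-O(\eta)$.
This follows from $a'\le(1+\delta)b$ in the first case, and from~\eqref{eq:notest} in the second.

\emph{The potential at $t_0$.}
The attempt was not aborted, so the main records just before and just after $t_0$ lie in $[\Lambda/5,5\Lambda]$.
Lemma~\ref{lem:detbid}(a), with parameter $\eta_{m+1}$, gives $U\le\eta$ at both times.
If the attempt has had no side record by $t_0$, then Lemma~\ref{lem:state} gives $V\le O(\eta)$.

Suppose instead that $b>b_0$ after $t_0$.
Then $S\ge2b_0+b-O(\eta)$, and so $V\le b-2b_0+O(\eta)$.
Since $a=b_0/2+O(\eta)$, inequality~\eqref{eq:budget} gives $N\le-b+O(\eta)$.
Then~\eqref{eq:U} gives $U\le-b+O(\eta)$.
In summary, after $t_0$,
\begin{equation}\label{eq:start}
\Phi\le O(\eta),\qquad\text{and}\qquad\Phi\le-2b_0+O(\eta)\ \text{ if }b>b_0 .
\end{equation}

\emph{The potential at $t_1$.}
Let $b^*,S^*,V^*$ be the values after $t_1$.
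From $t_1$ through the step of $\mu_{m+2}$, the side level $a\le b^*$ is constant.
We claim that $N\le V^*+O(\eta)$ throughout this period.
While $b=b^*$, this follows from~\eqref{eq:notest}.
Once $b>b^*$, we have $S\ge S^*+b$, so~\eqref{eq:notest} and~\eqref{eq:budget} give
\[
N\le b-S^*+O(\eta)\qquad\text{and}\qquad N\le4a-S^*-b+O(\eta).
\]
Their average is $N\le2a-S^*+O(\eta)\le V^*+O(\eta)$, as claimed.

By~\eqref{eq:budget}, $B\le C\le13\Lambda$ at $t_1$.
Lemma~\ref{lem:detbid}(b), with parameter $\eta_{m+1}$ and $R=V^*+O(\eta)$, therefore shows that after $t_1$,
\begin{equation}\label{eq:end}
\Phi\ge-O(\eta).
\end{equation}

\emph{Consequences.}
Each main record after $t_0$ costs more than $\Lambda$, so at most $13$ occur up to $t_1$.
Apply~\eqref{eq:norecord} and~\eqref{eq:record} forwards from~\eqref{eq:start} and backwards from~\eqref{eq:end}.
It follows that $|\Phi|=O(\eta)$ from $t_0$ to $t_1$, and that both subtracted terms in~\eqref{eq:record} are $O(\eta)$.
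For small $\eta$, \eqref{eq:start} then shows that $b=b_0$ after $t_0$.
At that time $U$ and $V$ are each at most $O(\eta)$, so $|U|$ and $|V|$ are $O(\eta)$.

The steps after $t_0$ and up to $t_1$ have the following properties.
\begin{enumerate}
\item[(i)] The side extent is positive only at main records.
\item[(ii)] At every main record, $\ell'=B+O(\eta)$ and $\Delta=O(\eta)$.
\item[(iii)] At every main record, $|B'-2B|\le\Lambda/100$.
\end{enumerate}
Property (i) follows from~\eqref{eq:norecord}, and (ii) was just shown.
For (iii), note that a step changes $V$ by at most $y_m$.
By (i) at most $13$ steps change it, so $|U|=|\Phi-V|\le14y_m$.
Hence $|B'-2B|=|U'-U|\le28y_m\le\Lambda/100$.

\emph{The contradiction.}
The last point of the first block exceeds $b_0$, so a side record occurs by the end of that block.
By (i) it is a main record after $t_0$, and so it lies within the block, where $\ell=\Lambda$.
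By (ii) and (iii), exactly two main records occur after $t_0$ and up to $t_1$.
The first, $s_1$, is the step just found, and it raises $B$ to about $2\Lambda$.
The second, $s_2$, occurs at a level of about $2\Lambda$, between the two blocks, and it raises $B$ above $3.9\Lambda$.

Let $y$ be the side extent at $s_1$.
Just before $s_1$, both $|U|$ and $|V|$ are $O(\eta)$.
Just after it, $V=y-2b_0+O(\eta)$, and~\eqref{eq:U} gives
\[
N=U+O(\eta)=-V+O(\eta).
\]
Now~\eqref{eq:notest} forces $y\ge2b_0-O(\eta)$.

At $s_2$ the side level is $b_0+O(\eta)$.
A side record there would have $\Delta\ge4b_0-O(\eta)$, contrary to (ii).
So $y$ is still the largest side extent at $t_1$, and feasibility for the second block gives $y\ge3b_0$.
Consequently $V\ge b_0-O(\eta)$ just before $s_2$.
Just after $s_2$, inequality~\eqref{eq:budget} gives
\[
N\le4b_0-(2b_0+y)+O(\eta)\le-b_0+O(\eta).
\]
Thus $\Delta\ge2b_0-O(\eta)$ at $s_2$.
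For sufficiently small $\eta$, this contradicts (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
By Lemmas~\ref{lem:ordinary} and~\ref{lem:test}, Algorithm~\ref{alg:det} reaches its last line.
We claim that at this time
\begin{equation}\label{eq:deficit}
V<-\eta b\qquad\text{and}\qquad b\le40 .
\end{equation}
If no test attempt was played, this follows from the condition in line~3 and Lemma~\ref{lem:state}.
Otherwise, the transfer at the end of the last test attempt leaves $V\le-10\eta b_0$.
By Lemma~\ref{lem:test}, $a\le3(1+\delta)b_0$, and so $2b\le S\le15b_0$ by~\eqref{eq:budget}.
This proves~\eqref{eq:deficit}.

The present triple $(a,b,S)$ and those recorded after the remaining attempts form a $\delta$-run.
It satisfies $S\le(4+\delta)a$ and reaches the level $y_m\ge40K$.
Lemma~\ref{lem:detbid}(b) with $R=0$ gives $V\ge-\eta b$ at its beginning, contradicting~\eqref{eq:deficit}.

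Hence the episode always ends after finitely many steps with $\cost\ge(4+\eps)\,\price$.
Lemma~\ref{lem:episodes} completes the proof.
\end{proof}

\section{Tree Shapes That Retain the Path Guarantees}
\label{sec:shapes}
A \emph{shape} is a finite rooted tree $H$ with at least one edge.
Its \emph{realizations} are the weighted trees obtained by subdividing edges and assigning positive lengths.
Let $\rho_{\rm det}(H)$ and $\rho_{\rm rand}(H)$ be the suprema, over all realizations, of the optimal deterministic and randomized ratios for MLAP-D.

\begin{theorem}\label{thm:shapes}
If no vertex of $H$ other than the root has more than one child, then $\rho_{\rm det}(H)=4$ and $\rho_{\rm rand}(H)=e$.
Otherwise $\rho_{\rm det}(H)\ge4+\eps$ and $\rho_{\rm rand}(H)\ge e+\eps$, where $\eps>0$ is an absolute constant.
\end{theorem}

\begin{proof}
In the first case every realization consists of edge-disjoint paths starting at the root.
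Online and offline costs are sums over these paths, and any weighted path can occur as one of them.
The claim follows from Theorem~\ref{thm:line}.

In the second case take a vertex other than the root that has two children.
Its path to the root, together with paths to leaves through these children, can be subdivided and weighted to form any given fork, possibly with additional vertices.
Additional vertices do not matter because our proofs allow arbitrary extents.
The other edges receive no requests and can be removed from every service.
Theorems~\ref{thm:rand} and~\ref{thm:det} now apply.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}
One branching vertex below the root makes aggregation with deadlines strictly harder than on a path, with or without randomization.
Each path of a fork can be handled optimally on its own, but the two optimal schedules cannot always share the route to the branching vertex.

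The size of this loss is open.
Our margins are tiny because the side arm is much shorter than the main path, and the deterministic proof uses a tower of scales.
It would be interesting to determine the optimal ratios on forks, and to learn whether conflicts at many branching vertices can add up to a substantial loss.
Whether all trees admit a common constant ratio also remains open.

\end{document}
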